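# Sharp Parameter-free Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the dynamic regret bound of Jacobsen and Cutkosky (2022) for unconstrained online linear optimization to the minimax rate. Their bound has order $\sqrt{PQ\log T}+GP\log T$, where $P$ is the comparator's path length, $Q$ is the sum of squared gradient norms weighted by the comparator's norms, and $G$ is the Lipschitz constant. We show that the path length itself costs only $\sqrt{PQ}$. The logarithms and the linear term are charged only to increases of the comparator's norm, which can reduce the bound by a polynomial factor. A single anytime algorithm attains the new bound for all comparators. Lower bounds match each of its terms, including the constant $\sqrt2$ on the main logarithmic term. We also remove the need to know $G$.

## 1. Online Learning with Moving Comparators

We study online linear optimization (OLO) over $\mathbb R^d$. On round $t$ a learner plays $w_t$, observes a vector $g_t$ with $\|g_t\|\le G$, and pays $\langle g_t,w_t\rangle$. Its *dynamic regret* against a sequence $\vec u=(u_1,\dots,u_T)$ is
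$$R_T(\vec u)=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle .$$
Upper bounds on this quantity extend to convex losses by taking $g_t$ to be a subgradient. A *parameter-free* learner ensures $R_T(\mathbf 0)\le\epsilon$ for a given $\epsilon>0$, and competes with every $\vec u$ without knowing its size.

Set $u_0=u_{T+1}=0$ and
$$M=\max_t\|u_t\|,\quad P=\sum_{t=1}^{T+1}\|u_t-u_{t-1}\|,\quad Q=G^2M+\sum_{t=1}^T\|g_t\|^2\|u_t\|,\quad V=G^2+\sum_{t=1}^T\|g_t\|^2 .$$
The main theorem of Jacobsen and Cutkosky (2022) gives a parameter-free learner with
$$R_T(\vec u)\lesssim \epsilon+\sqrt{PQ\Lambda}+GP\Lambda,\qquad \Lambda=\log\Big(e+\frac{MT^2V}{\epsilon G}\Big),\tag{1}$$
up to iterated logarithms. The dependence on the individual $\|u_t\|$ through $Q$ is called *per-comparator adaptivity*. They also observe that a one-dimensional reduction gives a bound with path term $\sqrt{MPV}$, which lacks this adaptivity.

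Bound (1) has since been extended to movement costs (Qiu et al., 2026) and to gradient variation (Zhao et al., 2026). Jacobsen et al. (2026a) refine it by replacing $M$ inside the logarithm with the individual increments $\|u_t-u_{t-1}\|$. All of these per-comparator bounds keep a logarithm on the path length. A separate line of work uses other measures of variability (Zhang et al., 2023; Jacobsen and Orabona, 2024). We know of no lower bound that accounts for the logarithms in (1) or for its term linear in $P$.

The minimax rate involves one more quantity, the *ascent* of the comparator's norm:
$$A=\sum_{t=1}^T\big(\|u_t\|-\|u_{t-1}\|\big)_+ .$$
It satisfies $M\le A\le P/2$, and changes of direction do not contribute to it. The single logarithm $\Lambda$ splits into three:
$$S=\log\frac{eMV}{Q},\qquad \xi=\log\Big(1+\sqrt{\frac{MV}{G^2A}}\Big),\qquad L=\log\Big(e+\frac{\sqrt{MQ}}{\epsilon}\Big).$$
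We prove that for $GM\ge\epsilon$ and $Q\ge 2G^2M$, the minimax regret is, up to universal constants,
$$\underbrace{\sqrt{2Q\,(AS+ML)}}_{=:\ \Phi(L)}\;+\;\underbrace{\sqrt{PQ}+GA\,\xi+GML}_{=:\ \mathcal E(L)} .\tag{2}$$
When $\Phi(L)$ dominates and $A/M$ is an integer, the minimax regret is $(1+o(1))\Phi(L)$.

The path length now appears only in $\sqrt{PQ}$. The ascent pays the logarithm $S$, which compares the comparator's largest norm $M$ with its weighted average norm $Q/V$. The price $L$ of being parameter-free multiplies only $M$. One algorithm attains (2) for all comparators and horizons at once (Section 3), and a variant does so without knowing $G$, at an additive cost (Section 4).

**Notations.** We write $x_+=\max\{x,0\}$, and $\vee$ and $\wedge$ for maximum and minimum. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. $C$ denotes a universal constant and $C_\delta$ a constant depending only on $\delta$; both may change from line to line. $D_\psi(\cdot|\cdot)$ is the Bregman divergence of $\psi$. We write $\Phi(L')$ and $\mathcal E(L')$ for the expressions in (2) with $L'$ in place of $L$.

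## 2. Clipped Betting

Our learners play a point $x_t$ of the unit ball times a scalar bet, as in the reduction of Cutkosky and Orabona (2018). In that reduction the scalar learner competes with the constant $M$. Ours competes with a time-varying magnitude.

We allow some freedom in this magnitude. An *envelope* of $\vec u$ is a sequence $r_t\ge\|u_t\|$ that is not identically zero. With $r_0=0$, we extend the definitions above by
$$M=\max_t r_t,\quad A=\sum_{t=1}^T(r_t-r_{t-1})_+,\quad P=2A\vee\sum_{t=1}^{T+1}\|u_t-u_{t-1}\|,\quad Q=G^2M+\sum_{t=1}^Tr_t\|g_t\|^2 .$$
The choice $r_t=\|u_t\|$ recovers Section 1. For every envelope,
$$M\le A\le P/2,\qquad G^2M\le Q\le MV.\tag{3}$$
Our upper bounds hold for all envelopes simultaneously.

For the direction, projected gradient descent suffices. Its regret can be weighted by the envelope at no logarithmic cost.

**Lemma 1 (Direction Lemma).** *Let $\eta>0$ and $\|x_a\|\le1$. For $t\ge a$, let $x_{t+1}$ be the projection of $x_t-\eta g_t$ onto the unit ball. Then*
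$$\sum_{t=a}^T\langle g_t,r_tx_t-u_t\rangle\le\frac{2P}{\eta}+\frac{\eta Q}{2}.$$

It remains to compete with $r_t$ on the scalar losses $z_t=\langle g_t,x_t\rangle$. We use coin betting (Orabona and Pál, 2016), with an inner learner choosing the betting fraction (Cutkosky and Orabona, 2018; Cutkosky and Sarlós, 2019).

> **Algorithm 1: Clipped Betting**
>
> **Input:** $\delta\in(0,1]$, $\beta>0$, $\lambda>0$, first round $a$, wealth $W_a>0$.
>
> **Initialize:** $b=1+\delta$, $\alpha=1/(e^\lambda-1)$, $p_a=0$.
>
> **For** $t=a,a+1,\dots$
> 1. Bet $s_t=\beta p_tW_t$, observe $z_t$, and set $y_t=\beta z_t$.
> 2. Set $W_{t+1}=W_t-s_tz_t=W_t(1-p_ty_t)$.
> 3. If $\alpha|y_t|>\delta/2$, set $p_{t+1}=p_t$. Otherwise let $p_{t+1}$ be the point of $[0,1]$ nearest to
> $$\tilde p_{t+1}=p_t-\frac{y_t(p_t+\alpha)(b-p_t)}{1-p_ty_t}.$$

**Lemma 2 (Betting Lemma).** *Suppose $\beta|z_t|\le\delta/4$ for all $t$, and let $\Gamma=\frac{\lambda+\log(b/\delta)}{b+\alpha}$. Then the wealth of Algorithm 1 stays positive, and*
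$$\frac M\beta\log\frac{W_a}{W_{T+1}}-\sum_{t=a}^Tr_tz_t\le\frac{\Gamma A}{\beta}+\frac{b^2\beta}{2}\sum_{t=a}^Tr_tz_t^2+\frac{4\alpha\beta M}{\delta}\sum_{t=a}^Tz_t^2 .$$

Both lemmas are proved in Appendix A. The update of $p_t$ is Bayes' rule for two gamblers who bet the fractions $b\beta$ and $-\alpha\beta$, followed by a projection in the manner of Herbster and Warmuth (2001). Controlling weighted regret by the one-sided variation of the weights goes back to Cesa-Bianchi et al. (2012).

The gain over (1) comes from the role of $\alpha$. The regularizer of Jacobsen and Cutkosky (2022) has a similar offset. There the offset must be polynomially small to keep $R_T(\mathbf 0)$ bounded, and every unit of movement pays its logarithm. In Algorithm 1, positivity of the wealth bounds $R_T(\mathbf 0)$ for any $\alpha$. We may therefore take $\alpha\approx Q/(MV)$, which balances the last two terms of Lemma 2 and gives $\Gamma\approx S$.

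## 3. Dynamic Regret

We first show that every term of (2) is necessary, and then give an algorithm that attains them.

### 3.1 Lower Bounds

Fix $G,\epsilon>0$ and *budgets* $M,A,P,Q,V$ with
$$0<M\le A\le P/2,\qquad 2G^2M\le Q\le MV .$$
Apart from the factor $2$ in the lower bound on $Q$, these are the relations (3). A gradient sequence and a comparator, of any common length $T$, are *within budget* if $\|g_t\|\le G$ for all $t$ and the five quantities of Section 1 are at most their budgets. In this subsection, $S,\xi,L,\Phi$ and $\mathcal E$ are evaluated at the budgets.

Consider the algorithms that guarantee $R_T(\mathbf 0)\le\epsilon$ for all $T$ and all gradients of norm at most $G$. Let $R^\star$ be the infimum, over these algorithms, of the supremum of $R_T(\vec u)$ within budget. The algorithms may know the budgets. We take them to be deterministic, since on a fixed gradient sequence a randomized algorithm has the same expected regret as its mean.

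**Theorem 1.** *In every dimension $d\ge1$,*
$$R^\star\gtrsim\sqrt{PQ}+GA\,\xi\qquad\text{and}\qquad R^\star+\epsilon\gtrsim GML .$$
*If $A/M$ is an integer, then also*
$$R^\star\ge\Phi(L)-C\big(\mathcal E(L)+\epsilon\big).$$

The proof is in Appendix B.1. The term $\sqrt{PQ}$ comes from the block construction of Zhang et al. (2018). For $\Phi(L)$, the comparator is switched on during one block out of every $V/Q$, chosen in hindsight. The resulting Gaussian maximum is the one behind the constant in sparse estimation (Donoho and Johnstone, 1994). We combine it with the observation, familiar from static lower bounds (McMahan and Streeter, 2012), that a learner risking $\epsilon$ cannot earn more than $\epsilon/\nu$ throughout an event of probability $\nu$. The two terms proportional to $G$ come from skewed gradients, which drift slowly and occasionally jump.

### 3.2 Dynamic Regret Algorithm

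Lemmas 1 and 2 have three parameters to tune: $\eta$, $\beta$ and $\lambda$. We place each on a geometric grid and add up the resulting plays, following Cutkosky (2019). Extreme grid points are woken late, so no horizon is needed.

> **Algorithm 2: Dynamic Regret by Clipped Betting**
>
> **Input:** $\epsilon>0$, scale $h>0$, $\delta\in(0,1]$. Let $b=1+\delta$.
>
> **Define:** for each index $\iota=(i,j,k)\in\mathbb Z\times\mathbb Z_{\ge0}\times\mathbb Z$, the level $n=|i|\vee j\vee|k|$ and
> $$\eta_i=\frac{b^i}{h},\qquad\beta_j=\frac{\delta\, b^{-j}}{4h},\qquad\lambda_k=b^k,\qquad\epsilon_\iota=\frac{\epsilon}{20(n+1)^4}.$$
>
> **For** $t=1,2,\dots$
> 1. Wake every sleeping level $n$ with $hb^n\le h+\sum_{s<t}\|g_s\|$. To wake level $n$, set $x^i_t=0$ for $|i|=n$, and for each index $\iota$ of level $n$ start Algorithm 1 with parameters $\delta,\beta_j,\lambda_k$ and wealth $\epsilon_\iota$.
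> 2. Collect the bets $s_t^\iota$ of the awake indices, play $w_t=\sum_\iota s^\iota_tx^i_t$, and observe $g_t$.
> 3. Send $z_t=\langle g_t,x^i_t\rangle$ to each awake index $(i,j,k)$.
> 4. For each awake $i$, let $x^i_{t+1}$ be the projection of $x^i_t-\eta_ig_t$ onto the unit ball.

We write $W^\iota_t$ for the wealth of index $\iota$, and set it to $\epsilon_\iota$ while the index sleeps. Indices do not affect one another. Splitting the endowment among them replaces $L$ by
$$L_h=\log\Big(e+\frac{\sqrt{MQ}}{\epsilon}\log^4\frac{eV}{h^2}\Big).$$
The next proposition shows that some index is well tuned.

**Proposition 1.** *Suppose $h\le G$ and $\|g_t\|\le G$ for all $t\le T$. For every $\vec u$ and every envelope, there is an index $\iota=(i,j,k)$ with $\beta_j\le\delta/(4G)$ such that*
$$\frac{M}{\beta_j}\log\frac{M}{e\beta_jW^\iota_{T+1}}-\sum_{t=1}^T\langle g_t,u_t\rangle\le(1+7\delta)\,\Phi(L_h)+C_\delta\,\mathcal E(L_h).$$

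The proof is in Appendix B.2. The first term on the left is at least $-W^\iota_{T+1}$, and the learner's total loss is at most $\epsilon-W^\iota_{T+1}$. This gives our main result, proved in Appendix B.3.

**Theorem 2.** *Suppose $\|g_t\|\le G$ for all $t$. Algorithm 2 with $h=G$ guarantees $R_T(\mathbf 0)\le\epsilon$ for all $T$. For every $T$, every $\vec u$ and every envelope,*
$$R_T(\vec u)\le\epsilon+(1+7\delta)\sqrt{2Q\Big(A\log\frac{eMV}{Q}+ML_G\Big)}+C_\delta\bigg[\sqrt{PQ}+GA\log\Big(1+\sqrt{\frac{MV}{G^2A}}\Big)+GML_G\bigg].$$
*For fixed $\delta$, round $t$ takes $O(d\log(2t)+\log^3(2t))$ time and space.*

Theorem 2 implies (1). If $GMT\le\epsilon$, then $R_T(\vec u)\le2\epsilon$ trivially. Otherwise $\Lambda\ge\log(e+V/G^2)$, so each of $S$, $\xi$ and $L_G$ is $O(\Lambda)$. The theorem also contains the bound from the one-dimensional reduction: the constant envelope $r_t=M$ gives $O(\epsilon+\sqrt{MPV}+M\sqrt{VL_G}+GML_G)$.

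The improvement over both can be polynomial. Let $G=\epsilon=1$ and $T=2n$. On the first $n$ rounds, let $\|g_t\|=1$ and $u_t=0$. On the last $n$ rounds, let $\|g_t\|=n^{-1/2}$ and let $u_t$ travel a distance $\sqrt n$ on the unit sphere. Then (1) has order $\sqrt n\log n$, the term $\sqrt{MPV}$ has order $n^{3/4}$, and the trivial bound $\epsilon+\sum_t\|g_t\|\|u_t\|$ has order $\sqrt n$. Here $M=A=1$ and $Q=2$, so Theorem 2 gives $O(n^{1/4})$.

More generally, suppose $\vec u$ vanishes outside an interval $I$. Jacobsen and Cutkosky (2022) propose this case as a substitute for strong adaptivity in unbounded domains. Put $V_I=G^2+\sum_{t\in I}\|g_t\|^2$. The envelope equal to $M$ on $I$ and zero elsewhere gives
$$R_T(\vec u)\lesssim\epsilon+\sqrt{MPV_I}+M\sqrt{V_I\Lambda}+GM\Lambda .$$
The path term is the one known, up to logarithms, for interval regret in bounded domains (Cutkosky, 2020; Jacobsen et al., 2026b). Here it carries no logarithm.

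Together, Theorems 1 and 2 determine the minimax regret (Appendix B.4).

**Corollary 1.** *For all budgets with $GM\ge\epsilon$,*
$$R^\star\asymp\Phi(L)+\mathcal E(L).$$
*For each fixed $\delta$, Algorithm 2 with $h=G$ attains this rate for all such budgets simultaneously. Along any sequence of such budgets with $A/M$ an integer and $\mathcal E(L)/\Phi(L)\to0$,*
$$R^\star=(1+o(1))\sqrt{2Q(AS+ML)},$$
*and Algorithm 2 is within a factor $1+O(\delta)+o(1)$ of this value.*

For a fixed comparator, $A=M$ and $Q=MV$. The constant then reduces to the $\sqrt2$ known for static regret (McMahan and Orabona, 2014; Zhang et al., 2022).

## 4. Lipschitz Adaptivity

When neither $G$ nor $M$ is known, some additional penalty is unavoidable even for static regret (Cutkosky and Boahen, 2017). Cutkosky and Mhammedi (2024) obtain a static bound with penalty $\gamma M^2+G^2/\gamma$ up to logarithms, for a user-chosen $\gamma$. Zhao et al. (2026) obtain dynamic bounds in this setting through the one-dimensional reduction. Their bounds adapt to gradient variation, which ours do not, but they lose per-comparator adaptivity. We show that the bound of Theorem 2 survives with a penalty of the same quadratic form.

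Run the indices of Algorithm 2 with an arbitrary guess $h>0$. Let *group $j$* consist of the indices $(i,j,k)$ for all $i$ and $k$. The group is *live* on round $t$ if $\beta_j\|g_s\|\le\delta/4$ for all $s<t$, and it is discarded once this fails. For a live group, let
$$U^j_t=\sum_{i,k}W_t^{(i,j,k)},\qquad v^j_t=\sum_{i,k}s_t^{(i,j,k)}x^i_t ,$$
where sleeping indices bet zero. Given $\gamma>0$, let $m^j_t$ be the positive solution of the scalar equation $m\,e^{2\gamma\beta_jm}=\beta_jU^j_t$, and play
$$w_t=\sum_{j\text{ live}}\frac{m^j_t}{\beta_jU^j_t}\,v^j_t .\tag{4}$$

**Theorem 3.** *Let $g_1,\dots,g_T$ be arbitrary, and put $G=h\vee\max_{t\le T}\|g_t\|$. For every $\vec u$ and every envelope, the plays (4) satisfy*
$$R_T(\vec u)\le\epsilon+(1+7\delta)\,\Phi(L_h)+C_\delta\,\mathcal E(L_h)+\gamma M^2+\frac{G^2}{4\gamma}\Big\lceil\log_{1+\delta}\frac Gh\Big\rceil .$$

The proof is in Appendix C. The rescaling in (4) ensures that a group staking $m$ has at least $\gamma m^2$ in hand. The one oversized gradient that it meets can then leave it in debt by at most $Gm-\gamma m^2\le G^2/(4\gamma)$.

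## 5. Conclusion

Separating changes of the comparator's norm from changes of its direction gives the minimax rate for per-comparator dynamic regret. Several gaps remain. We do not know the best constant when $\sqrt{PQ}$ dominates. For $GM<\epsilon$, our upper and lower bounds differ by the iterated logarithm that separates $L_G$ from $L$. Our lower bounds leave the horizon free, so an additional budget on $T$ may permit smaller regret. It would also be useful to have the same rates with gradient variation in place of gradient norms.

## References

- N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NeurIPS*, 2012.
- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Cutkosky and K. Boahen. Online learning without prior information. *COLT*, 2017.
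- A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. *NeurIPS*, 2024.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Cutkosky and T. Sarlós. Matrix-free preconditioning in online learning. *ICML*, 2019.
- D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 1994.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- A. Jacobsen and F. Orabona. An equivalence between static and dynamic regret minimization. arXiv:2406.01577, 2024.
- A. Jacobsen, D. Baudry, S. Ito, and N. Cesa-Bianchi. A perturbation approach to unconstrained linear bandits. arXiv:2603.28201, 2026a.
- A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026b.
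- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.
- H. B. McMahan and M. Streeter. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.
- L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- Z. Zhang, A. Cutkosky, and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.
- Z. Zhang, A. Cutkosky, and I. Paschalidis. Unconstrained dynamic regret via sparse coding. arXiv:2301.13349, 2023.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

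## Appendix A. Proofs for Section 2 (Clipped Betting)

Both lemmas are trivial when $a=T+1$, so assume $a\le T$. Both use the following summation by parts. If $0\le\phi_t\le c$ for all $t$, then
$$\sum_{t=a}^Tr_t(\phi_t-\phi_{t+1})=r_a\phi_a+\sum_{t=a+1}^T(r_t-r_{t-1})\phi_t-r_T\phi_{T+1}\le cA,\tag{5}$$
because $r_a\le\sum_{t\le a}(r_t-r_{t-1})_+$.

### A.1 Proof of Lemma 1

Write $u_t=r_tv_t$ with $\|v_t\|\le1$. Projection onto the ball does not increase the distance to $v_t$, so
$$2\eta\langle g_t,x_t-v_t\rangle\le\|x_t-v_t\|^2-\|x_{t+1}-v_t\|^2+\eta^2\|g_t\|^2 .$$
Multiplying by $r_t/2$ and expanding the squares gives
$$\eta\langle g_t,r_tx_t-u_t\rangle\le\frac{r_t}{2}\big(\|x_t\|^2-\|x_{t+1}\|^2\big)+\langle u_t,x_{t+1}-x_t\rangle+\frac{\eta^2}{2}r_t\|g_t\|^2 .$$
Sum over $a\le t\le T$. By (5), the first terms total at most $A/2\le P$. The second terms total
$$\langle u_T,x_{T+1}\rangle-\langle u_a,x_a\rangle-\sum_{t=a+1}^T\langle u_t-u_{t-1},x_t\rangle\le\|u_T\|+\|u_a\|+\sum_{t=a+1}^T\|u_t-u_{t-1}\|\le P .$$
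The third terms total at most $\eta^2Q/2$. Dividing by $\eta$ completes the proof. ∎

### A.2 Proof of Lemma 2

The wealth stays positive because $|p_ty_t|\le1/4$. For $p\in(-\alpha,b)$, define
$$\psi(p)=\frac{(p+\alpha)\log(p+\alpha)+(b-p)\log(b-p)}{b+\alpha}.$$
This function is convex, with $\psi'(p)=\frac1{b+\alpha}\log\frac{p+\alpha}{b-p}$. Since $(1+\alpha)/\alpha=e^\lambda$, we have $\psi'(1)-\psi'(0)=\Gamma$. Its divergence is
$$D_\psi(\rho|p)=\frac{\rho+\alpha}{b+\alpha}\log\frac{\rho+\alpha}{p+\alpha}+\frac{b-\rho}{b+\alpha}\log\frac{b-\rho}{b-p}.$$
We will also use the inequality
$$-\log(1-x)\le x+\frac{x^2}{2(1-|x|)}\le x+\frac b2x^2\qquad\text{for }|x|\le\delta/2.\tag{6}$$

Let $\rho_t=r_t/M\in[0,1]$. We claim that on every round
$$-\log(1-p_ty_t)-\rho_ty_t\le D_\psi(\rho_t|p_t)-D_\psi(\rho_t|p_{t+1})+\frac{b^2}{2}\rho_ty_t^2+\frac{4\alpha}{\delta}y_t^2 .\tag{7}$$

*Case $\alpha|y_t|>\delta/2$.* The divergences cancel. By (6), the left side is at most $|y_t|+y_t^2\le2|y_t|\le4\alpha y_t^2/\delta$.

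*Case $\alpha|y_t|\le\delta/2$.* The update can be written as
$$\tilde p_{t+1}+\alpha=(p_t+\alpha)\frac{1-by_t}{1-p_ty_t},\qquad b-\tilde p_{t+1}=(b-p_t)\frac{1+\alpha y_t}{1-p_ty_t},$$
so $\tilde p_{t+1}\in(-\alpha,b)$. Let $B$ be the random variable on $\{-\alpha,b\}$ with mean $\rho_t$, so that $\Pr(B=b)=(\rho_t+\alpha)/(b+\alpha)$. Substituting into the formula for $D_\psi$,
$$D_\psi(\rho_t|p_t)-D_\psi(\rho_t|\tilde p_{t+1})=\mathbb E\log(1-By_t)-\log(1-p_ty_t).$$
The derivative of $D_\psi(\rho_t|p)$ in $p$ is $\psi''(p)(p-\rho_t)$. As $\rho_t\in[0,1]$, clipping gives $D_\psi(\rho_t|p_{t+1})\le D_\psi(\rho_t|\tilde p_{t+1})$.

Next, $(B+\alpha)(b-B)=0$ yields $\mathbb EB^2=(b-\alpha)\rho_t+\alpha b\le b(\rho_t+\alpha)$. Since $|By_t|\le\delta/2$, inequality (6) gives
$$-\mathbb E\log(1-By_t)\le\rho_ty_t+\frac{b^2}{2}(\rho_t+\alpha)y_t^2 .$$
Together with $b^2/2\le4/\delta$, this proves (7).

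To sum (7), set $\phi_t=\psi'(1)-\psi'(p_t)\in[0,\Gamma]$. The definition of the Bregman divergence gives
$$D_\psi(\rho_t|p_t)-D_\psi(\rho_t|p_{t+1})=D_\psi(0|p_t)-D_\psi(0|p_{t+1})+\rho_t(\phi_t-\phi_{t+1}).$$
The first difference on the right telescopes to a nonpositive number, because $p_a=0$. By (5), the last terms total at most $\Gamma A/M$. Finally, $-\sum_t\log(1-p_ty_t)=\log(W_a/W_{T+1})$. Multiplying the sum of (7) by $M/\beta$ proves the lemma. ∎

## Appendix B. Proofs for Section 3 (Dynamic Regret)

We will use one elementary fact twice. Bernoulli's inequality with exponent $\sqrt{A/M}\ge1$ gives $\exp(\xi\sqrt{A/M})\ge1+\sqrt V/G$, and hence
$$\log(V/G^2)\le2\xi\sqrt{A/M}.\tag{8}$$

### B.1 Proof of Theorem 1

Restricting the gradients and comparators to a line, we may take $d=1$. Divide the gradients by $G$, the plays and comparators by $M$, and $\epsilon$ by $GM$. This leaves $S,\xi,L$ unchanged and reduces the problem to
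$$G=M=1,\qquad1\le A\le P/2,\qquad2\le Q\le V .$$
A pair with $|g_t|\le 1$, $\sum_tg_t^2\le V-1$ and $\sum_tg_t^2|u_t|\le Q-1$ is within budget in either of two cases:

- $\vec u$ is the indicator of a union of at most $A$ intervals;
- $\vec u$ takes values $\pm1$ and has at most $P/2$ constant pieces.

**Lemma 3.** *Let $g_1,\dots,g_T$ be a martingale difference sequence taking finitely many values in $[-1,1]$. Let $\vec u$ be a function of the whole sequence, and put $Y=-\sum_tg_tu_t$.*

*(a) If the pair is always within budget, then $R^\star\ge\mathbb EY$.*

*(b) If, with probability at least $e^{-L}$, the pair is within budget and $Y\ge y$, then $R^\star\ge y-e\epsilon-\sqrt Q$.*

*Proof.* Fix an algorithm with $R_T(\mathbf 0)\le\epsilon$. The variable $\mathcal W=\epsilon-\sum_tg_tw_t$ is nonnegative and has mean $\epsilon$. The regret equals $Y+\epsilon-\mathcal W$, which proves (a). In the event of (b), some outcome has $\mathcal W\le\epsilon e^L=e\epsilon+\sqrt Q$, since otherwise $\mathbb E\mathcal W>\epsilon$. ∎

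Below, $N$ is a large integer.

**The term $\sqrt{PQ}$.** Take $k=\lfloor P/2\rfloor\ge P/4$ blocks of $N$ rounds. Let the gradients be independent random signs times $\sqrt{(Q-1)/(kN)}$. On each block, let $u_t\in\{\pm1\}$ be constant and opposite in sign to the block's gradient sum. The pair is always within budget. By Khintchine's inequality, a sum of $N$ random signs has expected absolute value at least $\sqrt{N/2}$. Lemma 3(a) gives
$$R^\star\ge\sqrt{k(Q-1)/2}\ge\sqrt{PQ}/4 .\tag{9}$$

**Skewed gradients.** For $s\in(0,1]$ and $0<x\le N$, an *$(s,x)$-epoch* consists of $N$ rounds. Until a jump has occurred in the epoch, each gradient equals $-sx/N$ with probability $N/(N+x)$, and otherwise equals $s$, which we call a *jump*. After a jump, the remaining gradients of the epoch are zero. These are martingale differences.

Call an epoch *clean* if it has no jump. This has probability $(1+x/N)^{-N}\ge e^{-x}$. A clean epoch has $-\sum_tg_t=sx$ and $\sum_tg_t^2=s^2x^2/N$. Every epoch has $\sum_tg_t^2\le s^2(1+x^2/N)$.

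**The term $L$.** Use one $(1,L)$-epoch with $N\ge L^2$, and let $u_t=1$ throughout. If the epoch is clean, the pair is within budget and $Y=L$. Lemma 3(b) gives $R^\star\ge L-e\epsilon-\sqrt Q$. By (9), it follows that $L\le5R^\star+e\epsilon$.

**The term $A\xi$.** Set
$$m=\lceil V/A\rceil,\qquad s=\sqrt{V/(4Am)}\le\tfrac12,\qquad x=\log(1+m).$$
Use $\lfloor A\rfloor$ groups of $m$ independent $(s,x)$-epochs. In each group that has a clean epoch, let $u_t=1$ on the first such epoch. Let $u_t=0$ everywhere else.

For large $N$, we always have $\sum_tg_t^2\le2Ams^2=V/2\le V-1$ and $\sum_tg_t^2|u_t|\le As^2x^2/N\le1$. The pair is therefore within budget. A group has a clean epoch with probability at least $1-e^{-m/(1+m)}\ge1/4$, so Lemma 3(a) gives $R^\star\ge Asx/8$.

If $V\ge A$, then $s\ge1/\sqrt8$ and $x\ge\xi$. If $V<A$, then $x=\log2$ and $s=\frac12\sqrt{V/A}\ge\xi/2$. In both cases $R^\star\ge A\xi/24$. This proves the first two claims of the theorem.

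**The term $\Phi(L)$.** Now let $A$ be an integer, and set
$$m=\lfloor V/Q\rfloor\ge e^{S-1}/2,\qquad\sigma=\sqrt{(Q-1)/A}.$$
Use $A$ groups of $m$ blocks. Each block has $N$ gradients, which are independent random signs times $\sigma/\sqrt N$. In each group, let $u_t=1$ on a block with the smallest gradient sum, provided that sum is negative. Let $u_t=0$ everywhere else. Then $\sum_tg_t^2=m(Q-1)\le V-1$ and $\sum_tg_t^2|u_t|\le Q-1$, so the pair is always within budget.

We have $Y=\sigma(X_1+\dots+X_A)$, where the $X_i$ are independent, identically distributed and nonnegative. By the central limit theorem, as $N\to\infty$ each $X_i$ converges in distribution to $X=\max\{0,Z_1,\dots,Z_m\}$, where the $Z_j$ are independent standard Gaussians. For $x\ge0$, integrating the Gaussian density over $[x,x+1]$ gives $\Pr(Z_1>x)\ge e^{-(x+1)^2/2}/\sqrt{2\pi}$. Therefore
$$\Pr(X\le x)\le\exp\Big(-\frac{m}{\sqrt{2\pi}}\,e^{-(x+1)^2/2}\Big).\tag{10}$$

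*Case $L\ge4A$.* Let $x=\sqrt{2(S+L/A-4)}-1$, which is positive because $S\ge1$. Since $e^3/(2\sqrt{2\pi})>4$, inequality (10) gives
$$\Pr(X>x)\ge1-\exp(-4e^{-L/A})\ge2e^{-L/A}.$$
For large $N$, each $X_i$ thus exceeds $x$ with probability at least $e^{-L/A}$. All of them do so with probability at least $e^{-L}$. We apply Lemma 3(b) with $y=A\sigma x$, noting that $x\ge\sqrt{2(S+L/A)}-4$.

*Case $L<4A$.* Let $q=\sqrt{2\log m}$. For $0\le\tau\le q-1$ we have $q^2-(q-\tau)^2\ge\tau^2$, so (10) gives
$$\Pr(X\le q-1-\tau)\le\exp\big(-e^{\tau^2/2}/\sqrt{2\pi}\big).$$
Integrating over $\tau$ and using $X\ge0$ yields $\mathbb EX\ge q-C$. Since $\log m\ge S+L/A-6$, it follows that $\mathbb EX\ge\sqrt{2(S+L/A)}-C$. By Fatou's lemma, $\liminf_N\mathbb EX_i\ge\mathbb EX$. We apply Lemma 3(a) and let $N\to\infty$.

In both cases, using $A\sigma=\sqrt{A(Q-1)}$ and $\sqrt{Q-1}\ge\sqrt Q-1$,
$$R^\star\ge A\sigma\Big(\sqrt{2(S+L/A)}-C\Big)-e\epsilon-\sqrt Q\ \ge\ \Phi(L)-\sqrt{2(AS+L)}-C\big(\sqrt{PQ}+\epsilon\big).$$
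It remains to bound the middle term. We have $\sqrt L\le L$, and by (8),
$$\sqrt{AS}\le\sqrt A\,(1+\log V)\le\sqrt{PQ}+2A\xi .$$
The middle term is therefore at most $C\,\mathcal E(L)$. ∎

### B.2 Proof of Proposition 1

Fix an index $\iota=(i,j,k)$ of level $n$, with parameters $\eta,\beta,\lambda$ such that $\beta\le\delta/(4G)$. Let $a$ be the round on which it wakes, with $a=T+1$ if it sleeps through round $T$. The waking rule gives $\sum_{t<a}\|g_t\|\le hb^n+G$.

With $z_t=\langle g_t,x^i_t\rangle$, the left side of the proposition equals
$$\frac M\beta\log\frac{M}{e\beta\epsilon_\iota}+\bigg[\frac M\beta\log\frac{W^\iota_a}{W^\iota_{T+1}}-\sum_{t=a}^Tr_tz_t\bigg]+\sum_{t=a}^T\langle g_t,r_tx^i_t-u_t\rangle-\sum_{t<a}\langle g_t,u_t\rangle .$$
By Lemmas 1 and 2, this is at most
$$\frac M\beta\log\frac{M}{e\beta\epsilon_\iota}+\frac{\Gamma A}{\beta}+\frac{b^2\beta Q}{2}+\frac{4\alpha\beta MV}{\delta}+\frac{2P}{\eta}+\frac{\eta Q}{2}+M(hb^n+G).\tag{11}$$

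**Choice of index.** Put $K=AS+ML_h\ge A$ and $\beta^*=\sqrt{2K/Q}$, so that $\beta^*Q=2K/\beta^*=\Phi(L_h)$. Choose:

- $\eta$ as the smallest grid value that is at least $\sqrt{P/Q}$;
- $\beta$ as the largest grid value that is at most $\beta^*\wedge\frac{\delta}{4G}$;
- $\lambda$ as the smallest grid value that is at least $\log\big(1+\frac{MV}{\delta^2Q}\big)\wedge2\xi$.

Each is within a factor $b\le2$ of its target. For $\beta$, this uses $\beta_0=\delta/(4h)\ge\delta/(4G)$. In particular, by (3),
$$\frac{2P}{\eta}+\frac{\eta Q}{2}\le3\sqrt{PQ},\qquad\frac1\beta\le\frac{b}{\beta^*}+\frac{4bG}{\delta}\le C_\delta\sqrt{\frac QM}.\tag{12}$$

**The offset $\alpha$.** Let $\zeta=\sqrt{MV/(G^2A)}$, so that $\xi=\log(1+\zeta)$. The choice of $\lambda$ gives
$$\alpha\le\frac{\delta^2Q}{MV}\vee\frac{1}{\zeta^2+2\zeta}.$$
Using $4\beta/\delta\le1/G$ and $\zeta/(\zeta+2)\le\log(1+\zeta)$,
$$\frac{4\alpha\beta MV}{\delta}\le4\delta\beta Q+GA\,\frac{\zeta}{\zeta+2}\le4\delta\,\Phi(L_h)+GA\xi .\tag{13}$$

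**The range $\Gamma$.** Since $1/(b+\alpha)\le1/(1+\alpha)=1-e^{-\lambda}\le1\wedge\lambda$, we have $\Gamma\le\lambda+(1\wedge\lambda)\log(b/\delta)$. The choice of $\lambda$ gives both $\lambda\le bS+C_\delta$ and $\lambda\le4\xi$. Hence
$$\Gamma\le bS+C_\delta\qquad\text{and}\qquad\Gamma\le C_\delta\,\xi .$$
Pair the first of these with the term $b/\beta^*$ in (12), and the second with the term $4bG/\delta$. Since $A/\beta^*\le\sqrt{AQ}$,
$$\frac{\Gamma A+ML_h}{\beta}\le\frac{b^2K+C_\delta A}{\beta^*}+C_\delta\big(GA\xi+GML_h\big)\le\frac{b^2}{2}\Phi(L_h)+C_\delta\,\mathcal E(L_h).\tag{14}$$

**The level $n$.** By definition,
$$b^n=\max\Big\{h\eta,\ \frac1{h\eta},\ \frac{\delta}{4h\beta},\ \lambda,\ \frac1\lambda\Big\}.$$
From (3) and $h\le G$, we have $h\eta\le2\sqrt{P/M}$ and $1/\eta\le\sqrt{Q/M}$. Since $\zeta\ge\sqrt{M/A}$, we have $\lambda\ge(\log2)\wedge2\xi\ge\frac12\sqrt{M/A}$. Together with (12) and $\lambda\le4\xi$, these give
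$$b^n\le C_\delta\Big(\sqrt{P/M}+\frac{\sqrt{Q/M}}{h}+\xi\Big).$$
This has two consequences. First, since $G\sqrt{MP}$, $\sqrt{MQ}$ and $GM$ are all at most $\sqrt{PQ}$,
$$M(hb^n+G)\le C_\delta\big(\sqrt{PQ}+GA\xi\big).\tag{15}$$
Second, $Q/M\le V$ and $\xi\le\sqrt V/G$ imply $b^n\le C_\delta\sqrt{(P/M)(V/h^2)}$. Thus $n+1\le C_\delta\log(eP/M)\log(eV/h^2)$. Using $M/\beta\le C_\delta\sqrt{MQ}$ from (12),
$$\log\frac{M}{e\beta\epsilon_\iota}\le L_h+C_\delta+4\log\log\frac{eP}{M}\le L_h+C_\delta\sqrt{P/M}.$$
Multiplying by $M/\beta$ and using (12) once more,
$$\frac M\beta\log\frac{M}{e\beta\epsilon_\iota}\le\frac{ML_h}{\beta}+C_\delta\sqrt{PQ}.\tag{16}$$

Finally, $b^2\beta Q/2\le b^2\Phi(L_h)/2$. Substituting this and (12)–(16) into (11) gives the bound $(b^2+4\delta)\Phi(L_h)+C_\delta\mathcal E(L_h)$. The proposition follows because $b^2+4\delta\le1+7\delta$. ∎

### B.3 Proof of Theorem 2

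Level $n$ contains $12n^2+4n+1\le12(n+1)^2$ indices, so
$$\sum_\iota\epsilon_\iota\le\frac{12}{20}\cdot\frac{\pi^2}{6}\,\epsilon\le\epsilon .$$
With $h=G$, every index satisfies the hypothesis of Lemma 2 and has positive wealth. Therefore, for every index $\iota$,
$$\sum_{t=1}^T\langle g_t,w_t\rangle=\sum_{\iota'}\big(\epsilon_{\iota'}-W^{\iota'}_{T+1}\big)\le\epsilon-W^\iota_{T+1}.$$
In particular, $R_T(\mathbf 0)\le\epsilon$. The inequality $\log(ex)\le x$ gives, for all $m,\beta,W>0$,
$$\frac m\beta\log\frac{e\beta W}{m}\le W.\tag{17}$$
Apply (17) with $m=M$ to the index of Proposition 1. This bounds $-W^\iota_{T+1}$ by the first term of that proposition and proves the regret bound.

On round $t$, at most $1+\log_bt$ levels are awake. For fixed $\delta$, the algorithm thus maintains $O(\log(2t))$ vectors and $O(\log^3(2t))$ scalar bettors. Computing the play as $\sum_i\big(\sum_{j,k}s_t^{(i,j,k)}\big)x^i_t$ gives the stated cost. ∎

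### B.4 Proof of Corollary 1

**Upper bound.** The map $Q\mapsto Q\log(eMV/Q)$ is nondecreasing on $(0,MV]$, and the map $A\mapsto A\log(1+c/\sqrt A)$ is nondecreasing for every $c>0$. The bound of Theorem 2 therefore does not decrease when we raise $M$ and $V$, and then $Q$, $P$ and $A$, to their budgets.

We next replace $L_G$ by $L$. We have $L_G\le L+4\log\log(eV/G^2)$. When $GM\ge\epsilon$,
$$\log\frac{eV}{G^2}=S+\log\frac{Q}{G^2M}\le S+2L .$$
Thus $L_G\le L+\delta(S+L)+C_\delta$, which gives $\Phi(L_G)\le\sqrt{1+\delta}\,\Phi(L)+C_\delta\sqrt{MQ}$. By (8), we also have $L_G\le L+4\log(V/G^2)\le L+8\xi A/M$, which gives $\mathcal E(L_G)\le9\,\mathcal E(L)$. Since $\epsilon\le GM\le\mathcal E(L)$, the regret of Algorithm 2 within budget is at most
$$(1+7\delta)\sqrt{1+\delta}\;\Phi(L)+C_\delta\,\mathcal E(L).\tag{18}$$

**Lower bound.** Since $\epsilon\le GM\le\sqrt{PQ}$, the first two claims of Theorem 1 give $R^\star\gtrsim\mathcal E(L)$. Now round $A$ down to a multiple of $M$. This increases neither $R^\star$ nor $\mathcal E(L)$, and it decreases $\Phi(L)$ by a factor of at most $\sqrt2$. The last claim of Theorem 1 then gives $\Phi(L)\lesssim R^\star+\mathcal E(L)\lesssim R^\star$.

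For the asymptotic statement, divide (18) and the last claim of Theorem 1 by $\Phi(L)$. Take limits along the sequence of budgets, and then let $\delta\to0$. ∎

## Appendix C. Proofs for Section 4 (Lipschitz Adaptivity)

### C.1 Proof of Theorem 3

Fix a group $j$ and drop it from the notation. While the group is live, all its wealths are positive, so $\|v_t\|\le\beta U_t$. Its contribution $w'_t=\frac{m_t}{\beta U_t}v_t$ to the play therefore satisfies $\|w'_t\|\le m_t$. If the group is still live on round $t+1$, then $U_{t+1}=U_t-\langle g_t,v_t\rangle$.

For $m,U>0$, define
$$F(m,U)=\frac m\beta\log\frac{e\beta U}{m}-\gamma m^2,\qquad f(U)=\max_{m>0}F(m,U).$$
The function $F$ is jointly concave, and $f(U)\le U$ by (17). The equation defining $m_t$ says that $\partial_mF(m_t,U_t)=0$. Consequently,
$$f(U_t)=F(m_t,U_t)=\frac{m_t}{\beta}+\gamma m_t^2>0,\qquad\partial_UF(m_t,U_t)=\frac{m_t}{\beta U_t}.$$
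Suppose the group is live on round $t+1$. Bounding $F$ by its tangent plane at $(m_t,U_t)$ gives
$$f(U_{t+1})\le f(U_t)+\frac{m_t}{\beta U_t}(U_{t+1}-U_t)=f(U_t)-\langle g_t,w'_t\rangle .$$
Summing, for every round $\tau$ on which the group is live,
$$\sum_{t<\tau}\langle g_t,w'_t\rangle\le U_1-f(U_\tau).\tag{19}$$

If $\beta_j\le\delta/(4G)$, the group is live on round $T+1$. Its total loss is then at most $U_1-f(U_{T+1})\le U_1$.

If $\beta_j>\delta/(4G)$, the group has a last live round $\tau\le T$. By (19), its total loss is at most
$$U_1-\gamma m_\tau^2+Gm_\tau\le U_1+\frac{G^2}{4\gamma}.$$
These are the groups with $b^j<G/h$, and there are $\lceil\log_b(G/h)\rceil$ of them.

Now take the index $\iota=(i,j,k)$ of Proposition 1. Its group is live on round $T+1$, and $U^j_{T+1}\ge W^\iota_{T+1}$. Since $F$ increases in its second argument,
$$-f(U^j_{T+1})\le-F(M,W^\iota_{T+1})=\frac{M}{\beta_j}\log\frac{M}{e\beta_jW^\iota_{T+1}}+\gamma M^2 .$$
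The initial wealths of all groups total at most $\epsilon$. Summing the losses of all groups gives
$$\sum_{t=1}^T\langle g_t,w_t\rangle\le\epsilon+\frac{M}{\beta_j}\log\frac{M}{e\beta_jW^\iota_{T+1}}+\gamma M^2+\frac{G^2}{4\gamma}\Big\lceil\log_b\frac Gh\Big\rceil .$$
Subtracting $\sum_t\langle g_t,u_t\rangle$ and applying Proposition 1 completes the proof. ∎
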